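# Bayes-Optimal Multi-Target Tracking from Intensity Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional trackers and probability hypothesis density filters describe a scene by an intensity image, yet they are scored by a matching distance between point sets. We determine how much is lost between the two. For every posterior distribution, the intensity alone determines an estimate whose GOSPA error is at most three times the Bayes error. For the metric of order one this factor is optimal, even if finitely many higher moments are supplied. Our main result concerns dense planar scenes, Poisson targets and arbitrary sensors. It gives the Bayes error of order two, to leading order, as the integral over all pulse widths of the minimum mean squared error of the target image, plus a counting term. A single pass over the intensity image attains this error. For a learned image, the excess tracking error is controlled by a multiscale squared loss, uniformly in the tracking area.

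## 1. Introduction

A multi-target tracker turns noisy, cluttered measurements into a finite set of estimated positions. Its accuracy is usually reported in the optimal sub-pattern assignment (OSPA) metric [1] or its generalization, GOSPA [2]. Two basic questions are how small this error can be, and what a tracker must compute to come close.

The difficulty is that the optimal estimate is a barycenter of the whole posterior over sets [3]. Exact solutions are available in special cases, such as particle approximations [4] and widely separated Bernoulli components [5]. We know of no formula for the optimal error that covers general sensors and closely spaced targets.

Many practical methods keep only the first moment of the posterior, called the intensity or probability hypothesis density (PHD) [6]. Points are then extracted by peak finding or k-means. The latter is justified under additional approximations in [7]. In crowd counting, points have been extracted from density maps by optimal transport [8].

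Deep learning has made this route attractive at large scale. Owerko et al. [9, 10] train a convolutional neural network (CNN) to predict an image of Gaussian pulses centered at the targets, and they bound its squared loss on large areas. They then extract points by k-means and report OSPA. Their theory does not connect the loss to this metric.

In this paper we supply that connection. Theorem 1 shows that the intensity always suffices up to a factor of three. Theorem 2 expresses the optimal error in dense scenes through the minimum of the image loss. Theorem 3 attains this error with a linear-time decoder and extends the guarantee to learned images.

The upper bound in Theorem 1 is a minimum-distance argument in the spirit of Yatracos [11]. Theorem 2 builds on planar random matching [12]. The linearization we use was proposed in [13], proved by Ambrosio, Stra and Trevisan [14], and made quantitative in [15]. We borrow their heat smoothing, flux and duality steps. Those works match independent samples, which corresponds to tracking without measurements. Here the posterior is arbitrary, the metric has a cutoff, and the lower bound holds against every estimator.

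## 2. Problem Overview

Fix a time step and a square window $Q$ of width $w$. Let $X$ be the counting measure of the target positions in $Q$. We write $|a|$ for the mass of a measure $a$, and assume that $N=|X|$ has finite mean. Let $Z$ denote everything observed so far. **We impose no sensor model.** Thus $Z$ may contain any number of scans and sensors, with missed detections and clutter. An estimator is a finite multiset of points, or *configuration*, that depends only on $Z$.

Fix an order $p\ge1$, a cutoff $c>0$ and a price $\kappa\in[c^p/2,\,c^p]$ for a missed or false target. For finite measures $a,b$ on $Q$, let

$$
W(a,b)^p=\min_\pi\ \int \min(|x-y|,c)^p\,d\pi+\kappa\,(|a|+|b|-2|\pi|), \tag{1}
$$

where $\pi\ge0$ has marginals at most $a$ and $b$. On configurations, $\kappa=c^p/2$ gives the usual GOSPA. The choice $\kappa=c^p$ gives OSPA before division by the cardinality.

The distance $W$ is the Wasserstein distance for $\min(|x-y|,c)$ after adding a reservoir at distance $\kappa^{1/p}$ from every point. Hence $W$ is a metric, and $W^p$ is jointly convex and homogeneous of degree one.

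Let $\lambda$ be the nominal target density. For random measures define the per-target distance

$$
D(a,b)=\left(\frac{\mathbb E\,W(a,b)^p}{\lambda w^2}\right)^{1/p}.
$$

The error of an estimator $Y$ is $R(Y)=D(Y,X)$, and the Bayes error is $R^\star=\inf_Y R(Y)$.

## 3. State Extraction from Intensity Images

The posterior intensity is $\mu=\mathbb E[X\mid Z]$. Let $P_t$ denote convolution with a Gaussian of variance $2t$ per coordinate, reflected at the sides of $Q$. The target image with pulse width $\sigma$ is $U_\sigma=P_{\sigma^2/2}X$. Apart from the reflection, this is the training label of [9]. The loss of a predicted image $\hat U$ is

$$
\mathcal L_\sigma(\hat U)=\frac1{w^2}\,\mathbb E\int_Q|\hat U-U_\sigma|^2 . \tag{2}
$$

It is minimized by $P_{\sigma^2/2}\mu$, and we call the minimum $\operatorname{mmse}(\sigma)$. Even ideal training therefore recovers only $\mu$. The first theorem measures the cost of this restriction.

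**Theorem 1.**

*(a) Let $\hat\mu$ be a finite measure depending on $Z$, and let $\beta\ge1$. Let $Y$ be an estimator with $W(Y,\hat\mu)\le\beta\,W(a,\hat\mu)$ for every configuration $a$. Then*

$$
R(Y)\le(2+\beta)R^\star+(1+\beta)D(\hat\mu,\mu). \tag{3}
$$

*In particular, a configuration closest to $\mu$ has error at most $3R^\star$.*

*(b) For every $m\ge1$ and $\epsilon>0$, there are two distributions of $X$ with the same moment measures of orders $1,\dots,m$ and the following property. Every configuration has error at least $(3-\epsilon)^{1/p}R^\star$ under one of them.*

The proof is in Appendix A. For $p=1$, the theorem shows that three is the exact price of the first moment for deterministic decoders. No fixed number of higher moments lowers it.

Part (a) applies directly to a CNN. Suppose $p\le2$ and $\mathbb EN=\lambda w^2$, and let $\hat\mu$ have density $\hat U\ge0$. Moving mass from $\mu$ to its blurred version, and paying $\kappa$ per unit for the remaining discrepancy, gives

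$$
D(\hat\mu,\mu)\le\sqrt2\,\sigma+\Big(\frac{\kappa}{\lambda}\sqrt{\mathcal L_\sigma(\hat U)-\operatorname{mmse}(\sigma)}\Big)^{1/p}.
$$

No constant here depends on $w$. A bound on the image loss at large scale therefore yields a bound on the tracking error.

## 4. A Formula for the Optimal Tracking Error

From now on $p=2$, which is the order used in [9]. We show that the factor three disappears in dense scenes. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Assumption 1.** *There is a constant $C_0$ such that, for all bounded $f$ and all $q\ge2$,*

$$
\Big\|\int f\,dX-\lambda\int_Q f\Big\|_q\le C_0\,q\,\big(\sqrt\lambda\,\|f\|_{L^2(Q)}+\sup|f|\big).
$$

By Bernstein's inequality, a Poisson process of intensity $\lambda$ satisfies this with an absolute constant. Homogeneous Poisson births with independent motion and deaths produce such a process at every time step. The assumption concerns only the prior.

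**Assumption 2.** *The cutoff satisfies $\lambda c^2\ge16$ and $c\le w$.*

Below, $C$ denotes constants that depend only on $C_0$. Let $\hat N$ be the smallest posterior median of $N$, and set

$$
L=\min\big(w,\sqrt\lambda\,c^2\big),\qquad \varepsilon_c=\sqrt{\frac{\log\log(\lambda c^2)}{\lambda}} .
$$

**Theorem 2.** *Under Assumptions 1 and 2, and for arbitrary observations $Z$,*

$$
|R^\star-S|\le C\varepsilon_c,
$$

*where*

$$
\boxed{\;S^2=\frac1{\lambda^2}\int_{1/\lambda}^{L^2}\operatorname{mmse}(\sigma)\,d(\sigma^2)+\frac{\kappa\,\mathbb E|N-\hat N|}{\lambda w^2}\;} \tag{4}
$$

The proof is in Appendix B. The first term of (4) adds up the image loss over all pulse widths between the target spacing and $L$. The second is the price of miscounting. The largest relevant width is $\sqrt\lambda c^2$, which is much larger than the cutoff. Up to that width, a surplus is absorbed more cheaply by shifting many targets slightly than by declaring targets missed.

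The remainder is of lower order whenever detection is imperfect in the following sense. Suppose $X$ contains a Poisson population of intensity $\delta\lambda$ that is independent of $Z$ and of the other targets. Then $\operatorname{mmse}(\sigma)\ge\delta\lambda/(4\pi\sigma^2)$, so $S^2\ge\delta\log(\lambda c^2)/(4\pi\lambda)$. For fixed $\delta>0$ it follows that $R^\star/S\to1$ as $\lambda c^2\to\infty$, uniformly in the window and the sensors.

The formula is simplest on unbounded areas. Suppose the targets are Poisson on the whole plane and jointly stationary with the observations. Let $\mathcal L^\star_\sigma$ be the least achievable value of the infinite-area loss of [9]. Reflection affects only a vanishing fraction of the window, so $\operatorname{mmse}(\sigma)\to\mathcal L_\sigma^\star$ as $w\to\infty$. The counting term tends to zero. Every limit point of $R^\star$ is therefore within $C\varepsilon_c$ of

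$$
\frac1\lambda\Big(\int_{1/\lambda}^{\lambda c^4}\mathcal L^\star_\sigma\,d(\sigma^2)\Big)^{1/2}. \tag{5}
$$

## 5. Proposed Decoder

Let $\gamma:[0,1]\to Q$ be the Hilbert curve. Given a measure $\nu$, order its mass along $\gamma$ and cut it into consecutive pieces of mass one, splitting atoms where needed. Discard the final fractional piece, and output the centroid of each remaining piece. Call the resulting configuration $H(\nu)$. On a pixel image this takes one pass over the pixels. Space-filling curves have been used in a similar way for tours [16] and for particle resampling [17].

An interval of length in $(4^{-j-1},4^{-j}]$ is mapped into two adjacent squares of side $2^{-j}w$. Hence $|\gamma(t)-\gamma(t')|^2\le20w^2|t-t'|$. The pieces occupy parameter intervals with disjoint interiors, so their squared diameters sum to at most $20w^2$. Since $\kappa\le w^2$, every $\nu$ satisfies

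$$
W(H(\nu),\nu)^2\le21w^2. \tag{6}
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Put $\theta=\hat N/|\mu|$, with $\theta=1$ if $\mu=0$. Then*

$$
R(H(\theta\mu))\le R^\star+C\varepsilon_c .
$$

*(b) Suppose $w\ge\sqrt\lambda c^2$. Let $\hat\mu$ be any finite measure depending on $Z$, and define its multiscale excess loss by*

$$
\Gamma=\frac1{\lambda^2}\int_{1/\lambda}^{L^2}\big[\mathcal L_\sigma(P_{\sigma^2/2}\hat\mu)-\operatorname{mmse}(\sigma)\big]\,d(\sigma^2).
$$

*Then*

$$
R(H(\hat\mu))\le R^\star+C\sqrt\Gamma+C\varepsilon_c .
$$

By part (a), the intensity and one integer suffice for optimality to leading order. On large windows the intensity alone suffices, by part (b) with $\hat\mu=\mu$. Part (b) also identifies a suitable training objective: blur the residual $\hat\mu-X$ at all widths up to $L$ and integrate the squared errors. This objective is a convex quadratic function of the network output and requires no matching.

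## 6. Examples

**One scan.** Let the targets be Poisson on the plane. Each is detected with probability $p_D$, with Gaussian error of standard deviation $\sigma_z\le c$ per coordinate. Clutter is Poisson with intensity $\lambda_C$. The measurements are then Poisson, and each comes from a target independently with probability $\lambda p_D/(\lambda p_D+\lambda_C)$. Subtracting the variance of $\mathbb E[U_\sigma\mid Z]$ from that of $U_\sigma$ gives

$$
\mathcal L^\star_\sigma=\frac\lambda{4\pi}\Big(\frac1{\sigma^2}-\frac{\omega}{\sigma^2+\sigma_z^2}\Big),
\qquad \omega=\frac{\lambda p_D^2}{\lambda p_D+\lambda_C}.
$$

By (5), the Bayes error on large areas is

$$
\sqrt{\frac{2(1-\omega)\log(\lambda c^2)+\omega\log(1+\lambda\sigma_z^2)}{4\pi\lambda}}+O(\varepsilon_c).
$$

The first term accounts for missed detections and clutter, and the second for measurement noise.

**Window size.** Suppose a fixed fraction of the targets is unseen, as in Section 4. The counting term in (4) is then of order $c^2/(\sqrt\lambda\,w)$, while the integral term is of order $\log(\lambda c^2)/\lambda$. As $w$ grows from $c$ to $\sqrt\lambda c^2$, the quantity $S^2$ falls from order $c/\sqrt\lambda$ to order $\log(\lambda c^2)/\lambda$. Thus even the optimal tracker scores better on larger windows. This offers a mechanism for the improvement with scale reported in [9]. Those experiments have $\lambda c^2=2.5$, so the comparison is only qualitative.

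**Extraction by k-means.** Let two targets have known positions at distance $d$ from each other. Far from them, let a third be equally likely to occupy either of two points at distance $2d$ from each other. Run k-means with $k=3$ on the exact intensity. Merging the known pair costs $d^2/2$, while merging the two alternatives costs $d^2$. So k-means reports one target for the pair and two for the single target, and $W^2\ge c^2$. An estimate with $W^2=d^2$ exists. Letting $d\to0$ shows that k-means admits no analogue of Theorem 1(a).

## 7. Conclusions

We related the squared loss on target images to the matching error by which trackers are judged. The intensity is always sufficient within a factor of three. In dense planar scenes it is sufficient to leading order, together with a median count on small windows, and the optimal error is given by (4).

Three limitations remain. The factor three is proved optimal only for $p=1$. We do not address the cost of finding the closest configuration in Theorem 1. Finally, the remainder in Theorem 2 becomes negligible only slowly as $\lambda c^2$ grows, so the formula is an asymptotic law rather than a numerical prediction for sparse scenes.

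## Appendix A. Proof of Theorem 1

**(a)** Let $Y'$ be any estimator. The triangle inequality and the hypothesis on $Y$ give

$$
\begin{aligned}
W(Y,X)&\le W(Y,\hat\mu)+W(\hat\mu,Y')+W(Y',X)\\
&\le(1+\beta)\big[W(\hat\mu,\mu)+W(\mu,Y')\big]+W(Y',X).
\end{aligned}
$$

Since $Y'$ depends only on $Z$, convexity gives $W(\mu,Y')^p\le\mathbb E[W(X,Y')^p\mid Z]$. Taking $L^p$ norms and the infimum over $Y'$ proves (3).

**(b)** Choose half-integers $\frac12=x_0<x_1<\dots<x_m$ and put

$$
v_j=\frac{1}{x_j\prod_{l\ne j}(x_j^2-x_l^2)}.
$$

A divided difference on $m+1$ nodes annihilates polynomials of degree below $m$. Hence $\sum_jv_jx_j^{2i+1}=0$ for $0\le i<m$. Let $V$ take the value $\operatorname{sign}(v_j)x_j$ with probability proportional to $|v_j|$. Then $V$ and $-V$ have the same moments up to order $2m$.

Let all ratios $x_{j+1}/x_j$ tend to infinity. The ratio $|v_j|x_j/(|v_0|x_0)$ tends to $1$ for $j=1$ and to $0$ for $j\ge2$. After replacing $V$ by $-V$ if necessary,

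$$
\mathbb P(V=-\tfrac12)\to1,\qquad \mathbb E\big[|V|;\,|V|>\tfrac12\big]\to\tfrac12 .
$$

Take an integer $n\ge x_m$, and place $N_\pm=n+\frac12\pm V$ targets at one point. The two distributions have the same moment measures up to order $m$. We have $W(Y,X)^p\ge\kappa\,\big||Y|-N\big|$, with equality when $Y$ is concentrated at that point.

Now $\mathbb E|N_+-n|\to\frac12$ and $\mathbb E|N_+-n-1|\to\frac32$. By convexity, every count of at least $n+1$ costs at least $3-o(1)$ times the optimum under $N_+$. By symmetry, the same holds for every count of at most $n$ under $N_-$. Taking $p$-th roots proves the claim. ∎

## Appendix B. Proofs of Theorems 2 and 3

Rescale so that $\lambda=1$. Then $c\le L\le c^2$, $L\le w$, and $L/2\le\kappa\le L^2$. Write $S^2=M+K$ for the two terms of (4), and set

$$
\Lambda=\log L,\qquad s=\Lambda^6,\qquad \eta=X-\mu,\qquad\rho=P_sX,\qquad\bar\rho=P_s\mu .
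$$

The allowed remainder has order $\sqrt{\log\Lambda}$.

We may assume that $L$ exceeds a large constant. Indeed, for bounded $c$ the estimates below show that $S$ and $\mathbb EN/w^2$ are bounded, and that $\mathbb E|\hat\mu|/w^2\le C(1+\sqrt\Gamma)$. The claims then follow from $W(a,b)^2\le\kappa(|a|+|b|)$.

### B.1. Moment estimates

Let $e_k$, for $k\in(\pi/w)\mathbb N_0^2$, be the orthonormal cosine basis of $Q$, and put $\nu_k=\int e_k\,d\nu$. Then

$$
P_t\nu=\sum_ke^{-t|k|^2}\nu_ke_k .
$$

Let $P_t^\circ$ omit the term $k=0$. For $0\le j\le6$ and all $t>0$,

$$
w^{-2}\sum_{k\ne0}|k|^je^{-t|k|^2}\le Ct^{-1-j/2}. \tag{7}
$$

Also $|\nabla^je_k|\le C|k|^j/w$. So for $j\le3$, the kernel of $\nabla^jP_t^\circ$ has integral zero, $L^2$ norm at most $Ct^{-(j+1)/2}$, and supremum at most $Ct^{-1-j/2}$.

Conditional expectation contracts every $L^q$ norm. Assumption 1 therefore gives, for $\nu\in\{X,\mu,\eta\}$, $t\ge1$, $q\ge2$ and every $x$,

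$$
\|\nabla^jP_t^\circ\nu(x)\|_q\le Cq\,t^{-(j+1)/2},\qquad \mathbb E\nu_k^2\le C\quad(k\ne0). \tag{8}
$$

These bounds hold however dependent the posterior is. In the same way, $N-w^2$ and $|\mu|-w^2$ have $L^q$ norm at most $Cqw$. Hence

$$
\|\rho(x)-1\|_q+\|\bar\rho(x)-1\|_q\le Cq\,\Lambda^{-3}. \tag{9}
$$

The median satisfies $\hat N\le2|\mu|$ by Markov's inequality. It also satisfies

$$
\big|\hat N-|\mu|\big|\le\mathbb E\big[|N-\hat N|\mid Z\big]\le\mathbb E\big[|N-w^2|\mid Z\big].
$$

Separating the cases $|\mu|\ge w^2/2$ and $|\mu|<w^2/2$, we obtain

$$
0\le\theta\le2,\qquad\|\theta-1\|_q\le Cq/w,\qquad \|N-\hat N\|_q\le Cqw. \tag{10}
$$

We will use the following form of Markov's inequality. With $q=\lceil\Lambda\rceil$ and $L$ large,

$$
\|\xi\|_q\le C\tau/\Lambda\quad\Longrightarrow\quad\mathbb P(|\xi|>\tau)\le L^{-20},\quad \mathbb E(|\xi|-\tau)^+\le\tau L^{-20}. \tag{11}
$$

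Finally, define

$$
F(t)=w^{-2}\sum_{k\ne0}\mathbb E\eta_k^2\,e^{-t|k|^2}\le C/t.
$$

Parseval's identity gives $\operatorname{mmse}(\sigma)=F(\sigma^2)+O(w^{-2})$. Thus

$$
M=\int_1^{L^2}F(t)\,dt+O(1)\le C\Lambda. \tag{12}
$$

Multiplying either endpoint by a fixed power of $\Lambda$ changes this integral by $O(\log\Lambda)$.

### B.2. Transport by a flux

Let $a,b\ge0$ be continuous densities on $Q$ with $a-b=-\Delta v$, where $v$ is smooth and has zero normal derivative on the boundary. The Benamou–Brenier formula [18], applied to the linear interpolation, bounds their ordinary quadratic Wasserstein distance by

$$
\int_0^1\Big(\int_Q\frac{|\nabla v|^2}{(1-t)a+tb}\Big)^{1/2}dt .
$$

This is at most $(m^{-1}\int|\nabla v|^2)^{1/2}$ if $a,b\ge m>0$. It is at most twice that quantity if only $b\ge m$; see [19].

**Lemma 1.** *Suppose instead that $a-b=-\Delta v+h$, with $h$ continuous. For every $m>0$,*

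$$
W(a,b)\le\Big(\frac1m\int|\nabla v|^2+\kappa\int|h|\Big)^{1/2}+2\Big(\kappa\int\big(m+|h|-\min(a,b)\big)^+\Big)^{1/2}, \tag{13}
$$

$$
W(a,b)\le2\Big(\frac1m\int|\nabla v|^2\Big)^{1/2}+2\Big(\kappa\int\big[\,|h|+(m-b)^+\big]\Big)^{1/2}. \tag{14}
$$

*Proof.* Adding a density $e\ge0$ moves a measure by at most $(\kappa\int e)^{1/2}$.

For (13), add $e=(m+|h|-\min(a,b))^+$ to both measures. Leave $h^+$ unmatched in the first and $h^-$ unmatched in the second. The remaining densities are at least $m$ and differ by $-\Delta v$.

For (14), put $e=(m-b)^+$ and compare $a+h^-+e$ with $b+h^++e$. These differ by $-\Delta v$, and the second is at least $m$. ∎

Our potentials have the form $v=\int_{t_1}^{t_2}P_t^\circ\nu\,dt$. They satisfy $-\Delta v=P_{t_1}\nu-P_{t_2}\nu$ and

$$
\int|\nabla v|^2=\sum_{k\ne0}\nu_k^2\,\frac{(e^{-t_1|k|^2}-e^{-t_2|k|^2})^2}{|k|^2}\le\sum_{k\ne0}\nu_k^2\int_{2t_1}^{2t_2}e^{-t|k|^2}dt. \tag{15}
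$$

**Lemma 2.** $D(\mu,\bar\rho)\le D(X,\rho)\le C\sqrt{\log\Lambda}$.

*Proof.* The first inequality is convexity. Moving each point by a reflected Gaussian gives $W(X,P_1X)^2\le4N$.

Now apply (14) with $a=P_1X$, $b=\rho$, $h=0$, $m=\frac12$ and $v=\int_1^sP_t^\circ X\,dt$. By (7), (8) and (15), $\mathbb E\int|\nabla v|^2\le Cw^2\log s$. By (9) and (11), $\kappa\,\mathbb E(\frac12-\rho(x))^+\le L^{-18}$. ∎

### B.3. Upper bound

We claim that

$$
D(\rho,\theta\bar\rho)\le S+C\sqrt{\log\Lambda}. \tag{16}
$$

Put $T=L^2\Lambda^2$ and $\nu=X-\theta\mu=\eta+(1-\theta)\mu$. Apply (13) with $a=\rho$, $b=\theta\bar\rho$, $m=1-3/\Lambda$, and

$$
v=\int_s^TP_t^\circ\nu\,dt,\qquad h=P_T\nu=\frac{N-\hat N}{w^2}+P_T^\circ\nu .
$$

We estimate the three contributions in turn.

*The flux.* By (12) and (15), the part of $\nabla v$ coming from $\eta$ has mean square at most $M+C\log\Lambda$ per unit area. By (8), (10) and Hölder's inequality, the other part has root mean square at most $C\Lambda/w$. Since $M\le C\Lambda$,

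$$
\frac1{mw^2}\,\mathbb E\int|\nabla v|^2\le M+C\log\Lambda .
$$

*The unmatched mass.* Every $k\ne0$ has $|k|\ge\pi/w$. Hence (7) and (8) give

$$
\frac\kappa{w^2}\,\mathbb E\int|h|\le K+C\kappa\,T^{-1/2}e^{-\pi^2T/(2w^2)} .
$$

If $L=c^2$, the last term is bounded because $\kappa\le L$. If $L=w$, it is bounded because $\kappa\le L^2$ and $T/w^2=\Lambda^2$.

*The correction.* For $q=\lceil\Lambda\rceil$, each of $\rho-1$, $\theta\bar\rho-1$ and $h$ has pointwise $L^q$ norm at most $C\Lambda^{-2}$, by (8)–(10). The last integrand in (13) is at most the sum of $(|\xi|-1/\Lambda)^+$ over these three variables $\xi$. By (11), its expectation is at most $3L^{-20}$, which remains bounded after multiplication by $\kappa$.

This proves (16). Homogeneity gives $D(\theta\mu,\theta\bar\rho)\le\sqrt2\,D(\mu,\bar\rho)$. We now apply the triangle inequality along $H(\theta\mu),\ \theta\mu,\ \theta\bar\rho,\ \rho,\ X$. Using (6), (16) and Lemma 2, we obtain

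$$
R^\star\le R(H(\theta\mu))\le S+C\sqrt{\log\Lambda}. \tag{17}
$$

### B.4. Lower bound

Let $Y$ be any estimator with finite error. Then $\mathbb E|Y|<\infty$. We construct a bounded dual potential with conditional mean zero, so that $Y$ drops out of the dual bound.

Put $T_1=L^2/\Lambda^4$ and

$$
u=\int_s^{T_1}P_t^\circ\eta\,dt .
$$

Then $\mathbb E[u\mid Z]=0$. Let $\tilde u$ be $u$ clipped to $[-L/8,L/8]$, and define

$$
\varphi=\tilde u-\mathbb E[\tilde u\mid Z],\qquad f(x)=\min_{y\in Q}\big\{\min(|x-y|^2,c^2)+2\varphi(y)\big\}.
$$

We have $|\varphi|\le L/4$ and $|f|\le L/2$.

**Step 1: duality.** Let $\zeta=\operatorname{sign}(N-|Y|)$, and consider the functions

$$
f(x)+\zeta(\kappa-L/2)\qquad\text{and}\qquad-2\varphi(y)-\zeta(\kappa-L/2).
$$

Each is at most $\kappa$, and their sum is at most $\min(|x-y|^2,c^2)$. Integrating them against $\rho$ and $Y$ therefore bounds the cost of every plan in (1) from below:

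$$
W(\rho,Y)^2\ge\int f\rho-2\int\varphi\,dY+(\kappa-L/2)\,\big|N-|Y|\big| .
$$

The middle term has mean zero, since $Y$ depends only on $Z$. Also $\mathbb E\big|N-|Y|\big|\ge\mathbb E|N-\hat N|$, and $L\,\mathbb E|N-\hat N|\le Cw^2$. Therefore

$$
D(\rho,Y)^2\ge w^{-2}\,\mathbb E\int f\rho+K-C. \tag{18}
$$

**Step 2: a pointwise bound on $f$.** Fix $x$. Since $|\varphi|\le L/4$ and $L\le c^2$, the minimum defining $f(x)$ can be restricted to

$$
B_x=\{y\in Q:|y-x|\le\sqrt L\}.
$$

The cutoff is inactive on this set.

Extend $u$ to the plane by its cosine series, and let $q=\lceil\Lambda\rceil$. For a smooth function $\psi$ on a unit square $I$, Morrey's and Jensen's inequalities give

$$
\sup_I|\psi|^q\le C^q\int_I\big(|\psi|^q+|\nabla\psi|^q\big).
$$

The set $B_x$ is covered by $CL$ unit squares, and $(CL)^{1/q}\le C$. Integrating (8) over $t\in[s,T_1]$ thus yields

$$
\Big\|\sup_{B_x}|u|\Big\|_q\le Cq\sqrt{T_1}\le CL/\Lambda,\qquad
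\Big\|\sup_{B_x}|\nabla^2u|\Big\|_q\le Cq/\sqrt s\le C\Lambda^{-2}.
$$

Let $J=\sup_{B_x}|u-\tilde u|$. By (11), $\mathbb EJ\le L^{-19}$. Since $\mathbb E[u\mid Z]=0$, we have $|\varphi-u|\le J+\mathbb E[J\mid Z]$ on $B_x$. Hence, outside an event $E_x$ of probability at most $3L^{-19}$,

$$
\sup_{B_x}|\varphi-u|\le1,\qquad\sup_{B_x}|\nabla^2u|\le1/\Lambda .
$$

Off $E_x$, Taylor's formula gives, for $y\in B_x$,

$$
|x-y|^2+2\varphi(y)\ge2u(x)+2\nabla u(x)\cdot(y-x)+(1-1/\Lambda)|x-y|^2-2 .
$$

Minimize over $y$, and use $f\ge-L/2$ on $E_x$. In all cases,

$$
f(x)\ge2u(x)-(1+2/\Lambda)|\nabla u(x)|^2-2-\big(L/2+2|u(x)|\big)\mathbf 1_{E_x}. \tag{19}
$$

**Step 3: integration.** Put $A=\int_{2s}^{s+T_1}F(t)\,dt$. By (12), $M-C\log\Lambda\le A\le C\Lambda$.

We have $\rho=\bar\rho+P_s\eta$, and $\mathbb E\int u\bar\rho=0$. Therefore

$$
\mathbb E\int u\rho=\sum_{k\ne0}\mathbb E\eta_k^2\,\frac{e^{-s|k|^2}\big(e^{-s|k|^2}-e^{-T_1|k|^2}\big)}{|k|^2}=w^2A .
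$$

Comparing this sum with the equality in (15) shows that $\mathbb E\int|\nabla u|^2\le w^2A$.

By (8), $\|\nabla u(x)\|_4\le C\Lambda$. Together with (9), this gives

$$
\mathbb E\big[|\nabla u(x)|^2\,|\rho(x)-1|\big]\le C/\Lambda .
$$

By Hölder's inequality, the last term of (19) multiplied by $\rho(x)$ has expectation at most $CL\,\mathbb P(E_x)^{1/2}\le C$ in absolute value. Hence

$$
w^{-2}\,\mathbb E\int f\rho\ge2A-(1+2/\Lambda)A-C\ge M-C\log\Lambda .
$$

Now (18) gives $D(\rho,Y)^2\ge S^2-C\log\Lambda$. By Lemma 2,

$$
R(Y)\ge S-C\sqrt{\log\Lambda}.
$$

Together with (17), this proves Theorem 2 and Theorem 3(a). ∎

### B.5. Learned images

In Theorem 3(b) we have $L=c^2$, so $\kappa\le L$. Put

$$
G(t)=w^{-2}\,\mathbb E\int|P_{t/2}(\hat\mu-\mu)|^2 .
$$

Orthogonality of conditional expectation gives $\Gamma=\int_1^{L^2}G(t)\,dt$, which we may assume finite. The function $G$ is nonincreasing, so $G(L^2)\le\Gamma/(L^2-1)$.

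Let $h=P_{L^2/2}(\hat\mu-\mu)$. By Cauchy–Schwarz,

$$
\kappa w^{-2}\,\mathbb E\int|h|\le2\sqrt\Gamma .
$$

Since $\int h=|\hat\mu|-|\mu|$, this also gives $\mathbb E|\hat\mu|\le Cw^2(1+\sqrt\Gamma)$. Consequently $D(\hat\mu,P_1\hat\mu)^2\le C(1+\sqrt\Gamma)$.

Apply (14) with $a=P_1\hat\mu$, $b=\bar\rho$, $m=\frac12$, this $h$, and

$$
v=\int_1^{L^2/2}P_t^\circ(\hat\mu-\mu)\,dt+\int_1^sP_t^\circ\mu\,dt .
$$

By (15), $\mathbb E\int|\nabla v|^2\le w^2(2\Gamma+C\log\Lambda)$. By (9) and (11), $\kappa\,\mathbb E(\frac12-\bar\rho(x))^+\le1$. Hence

$$
D(P_1\hat\mu,\bar\rho)\le C\sqrt\Gamma+C\sqrt{\log\Lambda}.
$$

Finally,

$$
D(\bar\rho,\theta\bar\rho)^2\le\kappa w^{-2}\,\mathbb E\big|\hat N-|\mu|\big|\le Cc^2/w\le C.
$$

Apply the triangle inequality along $H(\hat\mu),\ \hat\mu,\ P_1\hat\mu,\ \bar\rho,\ \theta\bar\rho,\ \rho,\ X$. With (6), (16) and Lemma 2, it gives

$$
R(H(\hat\mu))\le S+C\sqrt\Gamma+C\sqrt{\log\Lambda}.
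$$

Theorem 2 allows us to replace $S$ by $R^\star$. ∎
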